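# A Short Primal Analysis of Regularization With Look-Ahead

Claude

*Autonomous unpublished manuscript*

***Abstract*— Regularization with Look-Ahead (RLA), due to Shi, Lin and Jiao, is an algorithm for online convex optimization with switching costs and covering constraints. Its competitive ratio tends to 1 as the look-ahead window grows, and it stays bounded however expensive switching is relative to service. The existing proof is an online primal-dual analysis with three kinds of tail-terms. This paper proves the full guarantee from two elementary lemmas, without a dual program or Lagrange multipliers. The first says that each trajectory averaged by RLA is an exact offline optimum of a slightly modified cost. The second tests this optimality against a single perturbation. The same argument halves the excess ratio in the regime of expensive switching, and it extends to every window size a sharper bound that was known only without look-ahead.**

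***Index Terms*— Competitive analysis, exchange argument, look-ahead, regularization, switching costs.**

## I. Introduction

Online convex optimization (OCO) with switching costs models systems that pay both to run resources and to turn them on. Examples include geographically distributed services [3], data centers [4] and serverless platforms [1]. Demands arrive over time and must be met by irrevocable decisions. An algorithm is judged by its competitive ratio, the largest factor by which its cost can exceed the best cost in hindsight.

Two classical methods have complementary strengths. Averaging Fixed Horizon Control (AFHC) [3] uses the next $K$ inputs to attain the ratio $1+r_{\rm co}/(K+1)$, where the coefficient ratio $r_{\rm co}$ measures how expensive switching is relative to service. The regularization method of Buchbinder, Chen and Naor [5] ignores future inputs, but attains $O(\log N)$ for $N$ decision variables regardless of $r_{\rm co}$. Shi, Lin and Jiao [1] combined the two in their algorithm Regularization with Look-Ahead (RLA). Their main theorem [1, Theorem 2] bounds its ratio by $1+3\eta(1+\epsilon)\lceil r_{\rm co}\rceil/(K+1)$ when $\lceil r_{\rm co}\rceil<K+1$, and by $1+2\eta(1+\epsilon)$ otherwise. Here $\epsilon>0$ is a parameter and $\eta=\ln(1+N/\epsilon)$.

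The only proof of this theorem that we know of is the original one, and it is rather involved. It assembles an offline dual solution from the Karush-Kuhn-Tucker conditions of the online programs and writes the primal-dual gap as three tail-terms. It then bounds these by portions of the online dual cost, and finally compares the online and offline dual solutions on sub-intervals. The complete proofs of the last two steps are deferred to a technical report [2].

Our first contribution is a short primal proof. We observe that each trajectory averaged by RLA minimizes, over the whole horizon, a surrogate cost in which switching between episodes is priced linearly. Hence nothing can be gained by lowering the trajectory on a few intervals and restoring feasibility with a small multiple of the offline optimum. This gives one inequality, and the two bounds follow from two choices of intervals.

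Our second contribution is a by-product. The bound $1+2\eta(1+\epsilon)$ improves to $1+\eta(1+\epsilon)/(1+\eta/r_{\rm co})$ for every $K$. This confirms the conjecture in [1, Remark 1] that the ratio of RLA stays bounded as $N$ grows.

Several ingredients come from earlier work. Averaging over shifted episodes is from [3]. The shifted entropy, the use of inequality (3) below, and the separate treatment of service and switching costs are from [5]. Our price function is the boundary dual variable of [1, Eq. (19)]. We also take from [1] the idea of following a variable for $\lceil r_{\rm co}\rceil$ slots near an episode boundary, and the count that produces the constant 3. What we add is the surrogate formulation, the exchange inequality that replaces complementary slackness and the dual comparisons, and the charging of all switching costs to local maxima.

Finally, entropic algorithms without look-ahead have been analyzed through Bregman-divergence potentials in place of an offline dual [6], [7], [8]. Lin, Goel and Wierman [9] analyze another averaged fixed-horizon algorithm, under a growth condition that plays the role of a bound on $r_{\rm co}$. These works do not cover RLA, and our proof relies on no outside result.

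## II. Problem Formulation

### A. OCO With Switching Costs

We use the model of [1]. Intervals of time-slots are intervals of integers. A trajectory $z$ consists of numbers $z_n(t)$ for $n=1,\dots,N$ and $t\in[1,T]$. We set $z_n(t)=0$ for $t\notin[1,T]$ and write $\Delta z_n(t)=z_n(t)-z_n(t-1)$. The trajectory is *feasible* if, for each $t\in[1,T]$,

$$z_n(t)\ge 0\ \text{ for all } n,\qquad \sum_{n\in S_m(t)}z_n(t)\ge 1\ \text{ for } m=1,\dots,M(t), \tag{1}$$

where the $S_m(t)$ are non-empty subsets of $\{1,\dots,N\}$. Given coefficients $c_n(t)\ge0$ and $w_n\ge 0$, its service and switching costs are

$$\mathrm{Serv}(z)=\sum_{t=1}^T\sum_n c_n(t)z_n(t),\qquad \mathrm{Sw}(z)=\sum_{t=1}^T\sum_n w_n[\Delta z_n(t)]^+,$$

and $\mathrm{Cost}(z)=\mathrm{Serv}(z)+\mathrm{Sw}(z)$. The coefficient ratio is $r_{\rm co}=\max_{n,t}w_n/c_n(t)\ge1$, possibly infinite. It enters the proof only through $c_n(t)\ge w_n/r_{\rm co}$.

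### B. Look-Ahead Model and Performance Metric

An online algorithm with look-ahead $K\ge0$ fixes its decision for slot $t$ after seeing the coefficients and constraints up to slot $t+K$. Throughout, $y$ is a feasible trajectory of minimum cost, and $\mathrm{OPT}=\mathrm{Cost}(y)$. The competitive ratio $\mathrm{CR}$ is the least number such that the algorithm pays at most $\mathrm{CR}\cdot\mathrm{OPT}$ on every input.

## III. Regularization With Look-Ahead (RLA)

We restate the algorithm of [1] in compact notation. Fix $\epsilon>0$, let $\delta=\epsilon/N$ and $\eta=\ln\frac{1+\delta}{\delta}$, and define the price and the regularizer

$$p_n(u)=\frac{w_n}{\eta}\ln\frac{1+\delta}{u+\delta},\qquad R_n(u)=\frac{w_n}{\eta}\Big[(u+\delta)\ln\frac{u+\delta}{1+\delta}-u\Big]. \tag{2}$$

Then $R_n'=-p_n$, and $p_n$ decreases from $p_n(0)=w_n$ to $p_n(1)=0$. Since $\ln v\ge 1-1/v$, we also have

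$$(h+\delta)\big[p_n(g)-p_n(h)\big]\ \ge\ \frac{w_n}{\eta}(h-g)\qquad\text{for } 0\le g\le h. \tag{3}$$

RLA runs $K+1$ *versions*, indexed by $\tau=0,\dots,K$. The *cuts* of version $\tau$ are the slots $t\in[2,T]$ with $t\equiv\tau \pmod{K+1}$. A new *episode* starts at slot 1 and at each cut. The version builds its trajectory $x=x^{(\tau)}$ one episode at a time. On the episode $[a,b]$, it takes a minimizer over $z$, subject to (1), of

$$\sum_n\Big\{\sum_{t=a}^b c_n(t)z_n(t)+p_n\big(x_n(a-1)\big)z_n(a)+\sum_{t=a+1}^b w_n[\Delta z_n(t)]^+ +R_n\big(z_n(b)\big)\Big\}, \tag{4}$$

where $R_n$ is omitted if $b=T$. Since $p_n(0)=w_n$, the first episode is charged its true initial switching cost. This agrees with [1], where that episode may be padded with slots $t\le0$ whose decisions are zero. RLA plays the average

$$x^{\rm RLA}=\frac1{K+1}\sum_{\tau=0}^K x^{(\tau)}. \tag{5}$$

As in [1], the minimizers are taken to satisfy $x_n(t)\le1$. Such minimizers exist, because truncation at 1 preserves (1) and increases no term of (4). If the service coefficients are positive, every minimizer has this property. Consequently $0\le p_n(x_n(t))\le w_n$ for all $n$ and $t$.

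## IV. Competitive Analysis

*Theorem 1: For every $K\ge0$ and $\epsilon>0$,*

$$\mathrm{CR}^{\rm RLA}\le 1+\frac{3\eta(1+\epsilon)\lceil r_{\rm co}\rceil}{K+1},\quad\text{if }\lceil r_{\rm co}\rceil<K+1; \tag{6a}$$

$$\mathrm{CR}^{\rm RLA}\le 1+\frac{\eta(1+\epsilon)}{1+\eta/r_{\rm co}},\quad\text{in all cases}. \tag{6b}$$

The right-hand side of (6b) is at most $1+\eta(1+\epsilon)$, so Theorem 1 contains both parts of [1, Theorem 2].

The proof has two preparatory steps, which concern one fixed version and its trajectory $x$. Step-1 identifies a cost for which $x$ is optimal. Step-2 uses this optimality to limit what can be saved by lowering $x$.

**Step-1 (Finding the cost that a version minimizes):** Define the surrogate cost

$$L(z)=\mathrm{Serv}(z)+\sum_{t=1}^T\sum_n \ell_{n,t}\big(\Delta z_n(t)\big),\qquad
\ell_{n,t}(\xi)=\begin{cases}p_n(x_n(t-1))\,\xi, & t\text{ is a cut},\\ w_n\,\xi^+, & \text{otherwise.}\end{cases}$$

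The prices are evaluated at $x$ and do not vary with $z$. Thus $L$ is convex and positively homogeneous, and hence subadditive. For all $n$, $t$ and real $\xi$,

$$p_n(x_n(t-1))\,\xi\ \le\ \ell_{n,t}(\xi)\ \le\ w_n\xi^+. \tag{7}$$

In particular, $L\le\mathrm{Cost}$.

*Lemma 1: The trajectory $x$ minimizes $L$ over all feasible trajectories. Moreover,*

$$\mathrm{Serv}(x)\le L(x)\le\mathrm{OPT}.$$

The reason is that the objectives (4) add up to $L$ once each regularizer is linearized at $x$. The details are in the Appendix.

**Step-2 (Exchanging part of the online solution for the offline one):** A *block* $B$ consists of an index $n$, an interval $[i,j]$ inside one episode, and a height $h_B>0$ such that $x_n(t)\ge h_B$ on $[i,j]$. Let $\mathbf 1_B$ be the indicator of the entries $(n,t)$ with $t\in[i,j]$. Blocks are *disjoint* if they share no entry.

Subtracting $s\mathbf 1_B$ from $x$ changes only two increments: $\Delta x_n(i)$ falls by $s$, and $\Delta x_n(j+1)$ rises by $s$. So for all sufficiently small $s>0$ we have $L(x-s\mathbf 1_B)=L(x)-s\sigma_B$, where the *saving* of $B$ is

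$$\sigma_B=\sum_{t=i}^j c_n(t)+\mathrm{in}_B-\mathrm{out}_B, \tag{8}$$

with

$$\mathrm{in}_B=\begin{cases}p_n(x_n(i-1)), & i\text{ is a cut},\\ w_n\,\mathbf 1\{x_n(i)>x_n(i-1)\}, & \text{otherwise,}\end{cases}$$

$$\mathrm{out}_B=\begin{cases}p_n(x_n(j)), & j+1\text{ is a cut},\\ w_n\,\mathbf 1\{x_n(j+1)\ge x_n(j)\}, & \text{otherwise.}\end{cases}$$

Both quantities lie between $0$ and $w_n$. For $j=T$ the formula correctly gives $\mathrm{out}_B=0$, since $x_n(T+1)=0<x_n(T)$.

For an interval $J$, let $y^J$ equal $y$ on $J$ and zero elsewhere.

*Lemma 2: Every family of pairwise disjoint blocks whose intervals lie in $J$ satisfies*

$$\sum_B (h_B+\delta)\,\sigma_B\ \le\ (1+\epsilon)\,\mathrm{Cost}(y^J).$$

*Proof:* We may assume that there are $k\ge1$ blocks. Let $d=\sum_B(h_B+\delta)\mathbf 1_B$, and for small $s>0$ let

$$z=x-sd+s(1+\epsilon)y^J.$$

Then $z\ge0$, because $d$ vanishes wherever $x$ does. Outside $J$ we have $z=x$. By disjointness, $d_n(t)\le x_n(t)+\delta$. So for $t\in J$ and $S=S_m(t)$,

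$$\sum_{n\in S}z_n(t)\ \ge\ (1-s)\sum_{n\in S}x_n(t)-sN\delta+s(1+\epsilon)\sum_{n\in S}y_n(t)\ \ge\ (1-s)-s\epsilon+s(1+\epsilon)=1.$$

Hence $z$ is feasible. Lemma 1, subadditivity and $L\le\mathrm{Cost}$ give

$$L(x)\le L(z)\le L(x-sd)+s(1+\epsilon)\,\mathrm{Cost}(y^J).$$

The point $x-sd$ is the average of the $k$ points $x-ks(h_B+\delta)\mathbf 1_B$. By convexity, $L(x-sd)\le L(x)-s\sum_B(h_B+\delta)\sigma_B$. Combining the two inequalities and dividing by $s$ proves the lemma. □

It remains to choose the blocks.

*Proof of Theorem 1:* By (5) and convexity, $x^{\rm RLA}$ is feasible and

$$\mathrm{Cost}(x^{\rm RLA})\le\frac1{K+1}\sum_{\tau=0}^K\mathrm{Cost}(x^{(\tau)}). \tag{9}$$

**i. Blocks at local maxima give (6b).** Fix a version. For each $n$ and each episode $[a,b]$, split the sequence $x_n(a-1),\dots,x_n(b)$ into maximal non-decreasing runs. Then $\mathrm{Sw}(x)$ is the sum of $w_n(h-g)$ over all non-constant runs, where $g<h$ are the first and last values of the run.

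For each such run, take the block $B$ of height $h$ formed by the slots $[i,j]$ of the run at which $x_n=h$. These blocks are pairwise disjoint, and their two ends behave as follows.

- If $i$ is a cut, the run starts at $i-1$ and $\mathrm{in}_B=p_n(g)$. Otherwise $\mathrm{in}_B=w_n\ge p_n(g)$.
- If $j+1$ is a cut, then $\mathrm{out}_B=p_n(h)$. Otherwise $x_n(j+1)<h$, by maximality or because $j=T$, and so $\mathrm{out}_B=0\le p_n(h)$.

Thus $\sigma_B\ge w_n/r_{\rm co}+p_n(g)-p_n(h)$. By (3) and $h+\delta\ge h-g$,

$$(h+\delta)\,\sigma_B\ \ge\ \Big(\frac1{r_{\rm co}}+\frac1\eta\Big)w_n(h-g).$$

Lemma 2 with $J=[1,T]$ now yields

$$\Big(\frac1{r_{\rm co}}+\frac1\eta\Big)\mathrm{Sw}(x)\le(1+\epsilon)\,\mathrm{OPT}.$$

Together with $\mathrm{Serv}(x)\le\mathrm{OPT}$ and (9), this proves (6b).

**ii. Blocks next to a cut give (6a).** Let $\rho=\lceil r_{\rm co}\rceil\le K$. The coefficients $c_n(t)$ of any $\rho$ slots add up to at least $w_n$. Fix a version and one of its cuts $a$, and let $J_a=[a-\rho,a+\rho-1]$. No other cut of this version lies in $[a-\rho,a+\rho]$.

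For each $n$ with $x_n(a-1)\ne x_n(a)$, let $g<h$ be these two values. We choose one block $B$ of height $h$, on the higher side of the cut.

- If $x_n(a)=h$, take the longest interval $[a,j]$ of at most $\rho$ slots on which $x_n\ge h$. Here $\mathrm{in}_B=p_n(g)$. If the interval has fewer than $\rho$ slots, then $x_n(j+1)<h$ and $\mathrm{out}_B=0$. Otherwise the sum in (8) is at least $w_n\ge\mathrm{out}_B$. Either way, $\sigma_B\ge p_n(g)$.
- If $x_n(a-1)=h$, take the longest interval $[i,a-1]$ of at most $\rho$ slots on which $x_n\ge h$. Here $\mathrm{out}_B=p_n(h)$. If the interval has fewer than $\rho$ slots, then $x_n(i-1)<h$ and $\mathrm{in}_B=w_n$. Otherwise the sum in (8) is at least $w_n$. Either way, $\sigma_B\ge w_n-p_n(h)$.

These intervals stay inside $[1,T]$, since $x$ vanishes outside it. In both cases $\sigma_B\ge p_n(g)-p_n(h)$, so (3) and Lemma 2 give

$$\sum_n w_n|\Delta x_n(a)|\ \le\ \eta(1+\epsilon)\,\mathrm{Cost}(y^{J_a}). \tag{10}$$

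The terms of $\mathrm{Cost}(x)$ and $L(x)$ differ only at cuts, where $w_n\xi^+-\ell_{n,a}(\xi)\le w_n|\xi|$. By Lemma 1 and (10),

$$\mathrm{Cost}(x)\le\mathrm{OPT}+\eta(1+\epsilon)\sum_{\text{cuts }a}\mathrm{Cost}(y^{J_a}).$$

Each $a\in[2,T]$ is a cut of exactly one version, so (9) gives

$$\mathrm{Cost}(x^{\rm RLA})\le\mathrm{OPT}+\frac{\eta(1+\epsilon)}{K+1}\sum_{a=2}^T\mathrm{Cost}(y^{J_a}). \tag{11}$$

Finally, $\mathrm{Cost}(y^{J_a})$ is at most the cost that $y$ incurs in the slots of $J_a$, plus $\sum_n w_ny_n(a-\rho-1)$ for starting from zero. Each slot lies in at most $2\rho$ of the intervals $J_a$, and $w_n\le\rho\,c_n(t)$. Therefore

$$\sum_{a=2}^T\mathrm{Cost}(y^{J_a})\le 2\rho\,\mathrm{OPT}+\rho\,\mathrm{Serv}(y)\le3\rho\,\mathrm{OPT}.$$

Substituting this into (11) proves (6a). □

## V. Tightening the Competitive Ratio When $K\ge1$

For $K=0$, the bound (6b) is [1, Theorem 3], which is proved there by a separate argument. Remark 1 of [1] explains why that argument does not carry over to $K\ge1$, and conjectures that the ratio nevertheless remains bounded in $N$. Since (6b) holds for every $K$, the conjecture follows:

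$$\mathrm{CR}^{\rm RLA}\le1+(1+\epsilon)\min\{\eta,\,r_{\rm co}\}\qquad\text{for all }K\ge0\text{ and }N\ge1.$$

*Remark 1:* The same remark in [1] further suggests that RLA may match the lower bound of [1, Theorem 1] up to an absolute constant. We make no claim about this. The factor $\eta$ is still present in (6a).

## VI. Conclusion and Future Work

Both competitive bounds of RLA follow from the optimality of each version for a surrogate cost and one exchange inequality. Blocks at local maxima pay for all the switching, and blocks next to a cut pay for the jump at that cut. We have treated the covering model of the main theorem of [1], and not the capacitated extension in [1, Sec. VII]. The perturbation in Lemma 2 can violate an upper bound on a variable, so adapting it to that setting is a natural next step.

## Appendix: Proof of Lemma 1

*Proof:* Fix an episode $[a,b]$ and write (4) as $F+G$, where $G(z)=\sum_nR_n(z_n(b))$ if $b<T$ and $G=0$ otherwise. The function $F$ is convex and $G$ is differentiable. For feasible $z$ and $0<s\le1$, the point $x+s(z-x)$ is feasible, so

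$$0\le(F+G)\big(x+s(z-x)\big)-(F+G)(x)\le s\big[F(z)-F(x)+\langle\nabla G(x),z-x\rangle\big]+o(s).$$

Dividing by $s$ and letting $s\to0$ shows that $x$ also minimizes $F(z)+\langle\nabla G(x),z\rangle$ on the episode. This objective is (4) with $R_n(z_n(b))$ replaced by $-p_n(x_n(b))z_n(b)$.

Add these objectives over all episodes. At each cut $a$, the two price terms combine into $p_n(x_n(a-1))\Delta z_n(a)$. At slot 1, the price term is $w_nz_n(1)=w_n[\Delta z_n(1)]^+$. The sum is therefore $L(z)$. Hence $x$ minimizes $L$, and $L(x)\le L(y)\le\mathrm{Cost}(y)=\mathrm{OPT}$.

Since $p_n$ is non-increasing, $p_n(u)(v-u)\ge\int_u^vp_n(\xi)\,d\xi$ for all $u,v\ge0$, in either order. By (7) and telescoping,

$$L(x)-\mathrm{Serv}(x)\ \ge\ \sum_n\sum_{t=1}^Tp_n(x_n(t-1))\,\Delta x_n(t)\ \ge\ \sum_n\int_0^{x_n(T)}p_n(\xi)\,d\xi\ \ge\ 0. \qquad\blacksquare$$
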